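\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cube}{\{\pm1\}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal L}
\newcommand{\eloss}{\widehat{\mathcal L}}
\newcommand{\risk}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dv}{\mathsf D}
\newcommand{\Ker}{\mathsf K}
\newcommand{\bu}{\mathsf b}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\setlist[enumerate]{label=\textup{(\alph*)},nosep,topsep=3pt}

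\title{A Sharp Sample-Complexity Law for\\ Mean-Field Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaintrob and H\"anni showed that a mean-field Bayesian network of fixed depth learns a target $y$ on
the $d$-dimensional Boolean cube from polynomially many samples exactly when the reduced entropy
$s_\infty(y,\eps)$ is polynomial. Their bounds place the sample complexity between
$s_\infty^{\Omega(1)}$ and $s_\infty^{O(H)}$, where $H$ is the number of hidden layers. We show that
it is governed by the \emph{compounded entropy}
\[
  \Lambda(y,\eps)=\big(1+s_\infty(y,\eps)/H\big)^{H}.
\]

For analytic activations such as $\tanh$, the sample complexity of \emph{every} target equals
$\Lambda$, up to slack in the accuracy and a factor $C^H\mathrm{poly}(d/\eps)$ whose degree does not
depend on the depth. For all bounded nonconstant Lipschitz activations it lies between $\Lambda$ and
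$\Lambda^3$ in the same sense. Both bounds hold at every width from a polynomial threshold to
infinity, and the lower bound holds at every temperature. Consequently learnability is width-robust
up to depth $O(\log d)$, under the criterion $s_\infty\le H\,d^{O(1/H)}$. Polynomial reduced entropy
ceases to suffice as soon as the depth is unbounded.

The lower bound comes from memorizing $n$ labels at entropy cost roughly $Hn^{1/H}$. The matching
upper bound comes from a subsampling scheme that tolerates large kernel errors by absorbing them into
the smoothness of the activation.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Bayesian network can explain its training data by representing the target or by memorizing the
sample. It begins to generalize when the prior makes the first explanation cheaper than the second.
To turn the prior cost of a target into a number of samples, one therefore needs to know how many
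labels a given cost can store. We determine this number for deep networks at the mean-field scaling.

\paragraph{Which polynomial?}
At this scaling the prior probability that a width-$N$ network fits $y$ to error $\eps$ behaves like
$e^{-Ns_\infty(y,\eps)}$. Vaintrob and H\"anni \cite{vh} call $s_\infty$ the reduced entropy. Their
main theorem says that, at fixed depth, polynomial reduced entropy is equivalent to polynomial-sample
learnability at infinite width, to the same at polynomial width, and to approximability by a
polynomial-size network. Quantitatively, they show that $\mathrm{poly}(s_\infty,d)^{O(H)}$ samples
suffice with $H$ hidden layers, and that learning from $n$ samples at polynomial inverse temperature
forces $s_\infty\le\mathrm{poly}(n,d)$. This leaves the exponent undetermined, including whether it
grows with $H$ at all. It also gives no polynomial guarantee when $H$ grows with $d$.

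\paragraph{Main result: the exponent is the number of hidden layers.}
Let $n^\star(y,\eps)$ be the least sample size at which the infinite-width Gibbs learner reaches
expected error $\eps$ at some temperature, and put $\Lambda=(1+s_\infty/H)^H$. For analytic
activations and any fixed $\Delta\in(0,1)$, Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:law}
  \frac{\Lambda\big(y,(1+\Delta)\eps\big)}{C^H d^{5}}\;\le\;n^\star(y,\eps)\;\le\;
  \frac{C^H(d+\log\frac1\eps)^{12}}{\eps}\;\Lambda\Big(y,\frac{\eps}{1+\Delta}\Big).
\end{equation}
Both inequalities hold for each individual target. For example, at fixed depth and accuracy, a target
whose reduced entropy is of order $d^k$ at these accuracy levels needs $d^{kH\pm O(1)}$ samples, where
the $O(1)$ is an absolute constant. The same bounds hold at all sufficiently large polynomial widths
and beyond.

\paragraph{Learnability beyond fixed depth.}
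The depth enters the slack in \eqref{eq:law} only through $C^H$. We therefore obtain an equivalence
between infinite-width learnability, learnability at all large widths, and an entropy bound for every
$H=O(\log d)$ (Theorem~\ref{thm:depth}). In this range infinite width still learns only targets that
have polynomial-size networks. This part needs no smoothness and covers all the activations of
\cite{vh}.

\paragraph{Relation to prior work.}
From \cite{vh} we take the model, the split of a kernel into active and lazy parts, the idea of
replacing the lazy part by prior noise, and the plan of proving a converse by memorization and change
of measure. Rubin, Davidovich and Ringel \cite{rdr} bound the sample size below by a prior
log-probability times the ridge parameter, a bound that degenerates at low temperature. They also use,
heuristically, the rule that a feature carried by a fraction $p$ of the neurons costs about $1/p$ to
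read. Our lower bound iterates an exact form of this rule.

For norm-constrained networks, sample complexity bounds involving products of layer norms, and scalar
chains showing their necessity in the worst case, appear in \cite{grs}; Shamir \cite{shamir} recently
obtained refined bounds by subsampling neurons. These bounds constrain the Frobenius norms of the
weight matrices themselves, which diverge with the width under our prior. Daniely and Granot
\cite{dg} allow a reference matrix, at the price of a dependence on the width. The principle that
smooth activations permit coarse but unbiased compression is theirs.

Descriptions of wide Bayesian networks by sums of layerwise entropies are known from large-deviation
theory \cite{mpt,abh,ptz} and from deep kernel machines \cite{dkm}. We claim no novelty for that
description, and prove the quantitative form we need.

\paragraph{The engine: amplification and subsampling.}
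A small group of neurons can memorize the labels cheaply, but its signal is faint. A layer that spends
entropy $\rho$ can copy the signal to a group $\rho$ times larger. Costs add across layers while gains
multiply, so a budget $R$ stores about $(R/H)^H$ labels.

To show that nothing does better, we subsample neurons layer by layer. At the number of neurons we can
afford, the sampled kernel is too inaccurate for its error to be propagated through the later layers
by Lipschitz bounds. We arrange instead that the error is an \emph{excess of variance}. An analytic
activation is, to high precision, the Gaussian smoothing of another function. Reducing that smoothing
cancels the excess in expectation.

\paragraph{Assumptions and scope.}
The exact exponent is proved for analytic activations; for Lipschitz ones we determine it within a
factor of three. All results concern the exact Gibbs posterior, not an algorithm for sampling it.

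\section{Setup}\label{sec:setup}

\subsection{Model and prior}

Let $d\ge2$, let $\mu$ be uniform on $\cube$, and let $y\colon\cube\to[-1,1]$. As in \cite{vh}, a
network with $H\ge1$ hidden layers (depth $L=H+1$ there) and width $N$ computes
\[
  \zeta^1=\tfrac1{\sqrt d}W^1x+b^1,\qquad
  \zeta^{\ell}=\tfrac1{\sqrt N}W^{\ell}\phi(\zeta^{\ell-1})+b^{\ell}\quad(2\le\ell\le H),\qquad
  f_\theta(x)=\tfrac1N\textstyle\sum_{i}\alpha_i\phi(\zeta^H_i(x)).
\]
Under the prior $\pi_N$ all parameters are independent standard Gaussians. The activation
$\phi\colon\R\to[-1,1]$ is Lipschitz and nonconstant. We call it \emph{analytic} if it extends to a
bounded holomorphic function on some strip $|\operatorname{Im}z|<r$, as $\tanh$, $\operatorname{erf}$,
$\sin$ and the logistic function do. Put
\[
  \kappa=1\ \text{ if $\phi$ is analytic},\qquad \kappa=3\ \text{ otherwise}.
\]
We fix a slack $\Delta\in(0,1)$. The letters $C,c$ denote positive constants that depend only on
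$\phi$ and $\Delta$ and may change between occurrences. They never depend on $H$.

\subsection{Learning target and Gibbs posterior}

Write $\loss(f)=\E_\mu(f-y)^2$, and $\eloss_D(f)$ for the same average over a sample $D$ of $n\ge1$
independent points from $\mu$. The reduced and compounded entropies are
\[
  s_\infty(y,\eps)=\limsup_{N\to\infty}-\tfrac1N\log\pi_N\big(\loss(f_\theta)\le\eps\big),\qquad
  \Lambda(y,\eps)=\Lambda_{s_\infty(y,\eps)},\qquad \Lambda_R=(1+R/H)^H .
\]
Note that $R\le\Lambda_R$, that $\Lambda_{R+1}\le2^H\Lambda_R$, and that
$\Lambda_{kR}\le k^H\Lambda_R$ for $k\ge1$. The Gibbs posterior at intensive inverse temperature
$\beta\ge0$ and its risk are
\[
  dQ_D=Z_D^{-1}e^{-N\beta\eloss_D(f_\theta)}\,d\pi_N,\qquad
  \risk(N,n,\beta)=\E_D\E_{\theta\sim Q_D}\loss(f_\theta),
\]
and $\risk(\infty,n,\beta)=\limsup_N\risk(N,n,\beta)$.

\section{Main results}\label{sec:main}

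\begin{theorem}[Sample-complexity law]\label{thm:law}
There are $C=C(\phi,\Delta)$ and an absolute constant $C_0$ such that the following holds for all
$H,d,y$ and $\eps\in(0,1)$. Call a width $N$ \emph{admissible} if
$\big(C^Hdn(1+\beta)/\eps\big)^{C_0}\le N\le\infty$.
\begin{enumerate}
\item \textup{(sufficiency)} There is $\beta\le C(1+s_\infty(y,\eps))/\eps$ such that
$\risk(N,n,\beta)\le(1+\Delta)\eps$ at every admissible width, whenever
\[
  n\ \ge\ C^H\big(d+\log\tfrac1\eps\big)^{12}\big(\Lambda(y,\eps)/\eps\big)^{\kappa}.
\]
\item \textup{(necessity)} If $\risk(N,n,\beta)\le\eps$ for some $\beta\ge0$ and some admissible
width, then
\[
  n\ \ge\ \Lambda\big(y,(1+\Delta)\eps\big)\big/\big(C^Hd^5\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Width-robust learnability up to logarithmic depth]\label{thm:depth}
Let $H=H(d)=O(\log d)$. For a family of targets $(y_d)$ the following are equivalent.
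\begin{enumerate}[label=\textup{(\roman*)}]
\item $\risk(\infty,n,\beta)=o(1)$ for some polynomially bounded $n(d)$ and some $\beta(d)\ge0$.
\item $\sup_{N_0\le N\le\infty}\risk(N,n,\beta)=o(1)$ for some polynomially bounded $n,\beta,N_0$.
\item $s_\infty(y_d,\eps_d)\le A\,H\,d^{A/H}$ for some constant $A$ and some $\eps_d\to0$.
\end{enumerate}
They imply that a network with $H$ hidden layers, polynomial width and polynomially bounded weights
has loss $o(1)$ on $y_d$.
\end{theorem}

\noindent At fixed depth, (iii) says that $s_\infty$ is polynomial, and the cloning theorem of
\cite{vh} reverses the last implication. At growing depth the form of (iii) matters, as typical
functions of $k$ variables show.

\begin{corollary}[Typical targets]\label{cor:junta}
For $k\le d$, all but an $e^{-2^k/16}$ fraction of the $\pm1$-valued functions $y$ of $x_1,\dots,x_k$
satisfy, for every $0<\eps\le1/100$,
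\[
  2^{k/\kappa}\big/\big(C^Hd^{11}\big)\ \le\ \Lambda(y,\eps)\ \le\ C^Hd^52^k .
\]
The upper bound holds for every $[-1,1]$-valued function of $k$ coordinates and every $\eps>0$.
\end{corollary}

\noindent If $H\to\infty$ and $H=O(\log d)$, take $k=\lceil H\log_2d\rceil$. These targets have
$s_\infty\le d^{1+o(1)}$, yet by Theorem~\ref{thm:law}(b) they need $d^{\Omega(H)}$ samples. So the
fixed-depth criterion fails however slowly the depth grows. If $H/\log d\to\infty$ and $H=o(d)$, take
$k$ to be a large constant multiple of $H$. Then $s_\infty=O(H)$, so (iii) holds, while
$2^{\Omega(H)}$ samples are needed. So the depth range of Theorem~\ref{thm:depth} cannot be enlarged.

\paragraph{From the law to two primitives.}
Let $\F_R$ be the class of functions computed at infinite width with entropy cost at most $R$
(Definition~\ref{def:tower}). A set $X$ is \emph{$u$-shattered} by a class if there is $r\in\R^X$ such
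that for each $\sigma\in\{\pm1\}^X$ some member $f$ has $\sigma(x)(f(x)-r(x))\ge u$ on $X$. The law
follows from matching bounds on the capacity of $\F_R$.

\begin{theorem}[Compression and memorization]\label{thm:prim}
Let $X\subseteq\cube$ be nonempty.
\begin{enumerate}
\item \textup{(compression)} Let $R\ge1$, $u>0$ and $V=2+\Lambda_R/u^2$. If $X$ is $u$-shattered by
$\F_R$, then $|X|\le C^Hd^2\,V^\kappa\log^7(RV)$.
\item \textup{(memorization)} Let $S\subseteq[d]$, and suppose that $x_S$ takes at most $n$ values on
$X$. Every $y\colon X\to[-1,1]$ depending only on $x_S$ is exactly the restriction of a member of
$\F_R$, where $R=CH(d^5n)^{1/H}$.
\end{enumerate}
\end{theorem}

\section{The mean-field limit and its consequences}\label{sec:mf}

\subsection{Kernels and Gaussian estimates}

Fix a nonempty $X\subseteq\cube$. For $f\in\R^X$ let $\norm f^2=|X|^{-1}\sum_xf(x)^2$. For a random
field $h\in\R^X$ let $\norm h_2^2=\E\norm h^2$ and $\Ker[h]=\E\,hh^\top$. A \emph{kernel} is a
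positive semidefinite matrix on $X$, regarded as an operator on $L^2(X)$. Thus $\tr K$ and
$\norm K_\op$ are the matrix trace and norm divided by $|X|$. When we restrict to a subset of $X$ we
keep the factor $|X|^{-1}$. The kernel $K+1$ has $1$ added to every entry.

Write $\gamma_K=\mathcal N(0,K)$, and $\Dv(\zeta\Vert K)$ for the KL divergence of the law of $\zeta$
from $\gamma_K$. If $K=\Ker[h]$, the Cameron--Martin norm is
\[
  \norm f_K=\min\{(\E\alpha^2)^{1/2}:\ f=\E[\alpha h]\}.
\]
It decreases as $K$ increases, and translating $\gamma_K$ by $f$ costs divergence $\norm f_K^2/2$.

The Bures distance $\bu(K,K')$ is the minimum of $\norm{h-h'}_2$ over pairs with $\Ker[h]=K$ and
$\Ker[h']=K'$. It is a metric, and the minimum is attained by a centered jointly Gaussian pair
\cite{bjl}. It does not increase under restriction or on adding one kernel to both arguments. By the
Powers--St\o rmer inequality \cite{ps},
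\begin{equation}\label{eq:ps}
  \bu(K,K')^2\le\tr|K-K'|\le\Big(|X|^{-1}\sum\nolimits_{x,x'}(K-K')(x,x')^2\Big)^{1/2}.
\end{equation}

If a map $T$ pushes $\gamma$ to $\gamma'$, any $\nu'\ll\gamma'$ is the image of the law with density
$(d\nu'/d\gamma')\circ T$, which has the same divergence. We call this \emph{lifting}. Couplings are
glued along common marginals without comment. Finally, $P_t\psi(z)=\E\,\psi(z+\sqrt t\,G)$ with $G$
standard normal. For fields $t$ and $a$, the expression $P_t\psi(a)$ is read pointwise in $x$.

\begin{lemma}[Change of measure and transport]\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $\nu(\mathcal E)\ge\frac12$, then $\gamma(\mathcal E)\ge\frac14e^{-2\KL(\nu\Vert\gamma)}$.
\item If $\Dv(\zeta\Vert K)\le s$, there is $\zeta'$ with $\Dv(\zeta'\Vert K')\le s$ and
$\norm{\zeta-\zeta'}_2\le2\sqrt{1+s}\,\bu(K,K')$.
\item If $\norm f_K\le r$, there is $f'$ with $\norm{f'}_{K'}\le r$ and $\norm{f-f'}\le r\,\bu(K,K')$.
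\end{enumerate}
\end{lemma}

\begin{proof}
(a) Data processing gives $\KL(\nu\Vert\gamma)\ge\nu(\mathcal E)\log(1/\gamma(\mathcal E))-\log2$.
(b) Lift the law of $\zeta$ to the optimal Gaussian pair $(h,h')$, and let $\zeta'$ be the second
coordinate. If $Z$ is centered Gaussian with variance $\sigma^2$, then $\E e^{Z^2/4\sigma^2}=\sqrt2$.
The Donsker--Varadhan inequality therefore gives $\E Z^2\le4(1+s)\sigma^2$ under any law of divergence
at most $s$. Apply this to $Z=h(x)-h'(x)$ and average over $x$.
(c) Write $f=\E[\alpha h]$ and take $f'=\E[\alpha h']$.
\end{proof}

\subsection{The infinite-width class}

\begin{definition}[Towers]\label{def:tower}
A \emph{tower} on $X$ consists of random fields $\zeta_1,\dots,\zeta_H$ and an output $f\in\R^X$. Its
kernels are $K_0(x,x')=x\cdot x'/d$ and $K_\ell=\Ker[\phi(\zeta_\ell)]$. Its \emph{cost} is
$s_1+\dots+s_{H+1}$, where
\[
  s_\ell=\Dv(\zeta_\ell\Vert K_{\ell-1}+1)\quad(\ell\le H),\qquad s_{H+1}=\tfrac12\norm f_{K_H}^2 .
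\]
The class $\F_R$ consists of the outputs of towers on $\cube$ of cost at most $R$.
\end{definition}

Restricting a tower does not increase its cost. Conversely, a tower on $X$ extends to the cube at the
same cost: lift each field in turn, and extend $f=\E[\alpha\phi(\zeta_H)]$ by the same formula. Every
$f\in\F_R$ has $|f|\le\sqrt{2R}$, and $0\in\F_R$. For a tower of cost at most $R$, the
arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
  \textstyle\prod_{\ell=2}^{H+1}(1+s_\ell)\le\Lambda_R .
\end{equation}

\subsection{Comparison with finite width}

\begin{proposition}\label{prop:finite}
Let $|X|\le n$, $R\ge1$, $0<\delta\le1$ and $N\ge C^Hn^3\Lambda_R^2\delta^{-4}$.
\begin{enumerate}
\item For every $f\in\F_R$, \ $\pi_N(\max_X|f_\theta-f|\le\delta)\ge e^{-3NR}$.
\item Outside an event of $\pi_N$-probability at most $e^{-NR}$, some $f\in\F_{3R}$ has
$\max_X|f_\theta-f|\le\delta$.
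\end{enumerate}
\end{proposition}

\begin{proof}
Let $\hat K_0=K_0$ and $\hat K_\ell=\frac1N\sum_i\phi(\zeta_i^\ell)\phi(\zeta^\ell_i)^\top$ on $X$.
Given the earlier layers, the fields $\zeta^\ell_i$ are independent with law
$\gamma_{\hat K_{\ell-1}+1}$, and $f_\theta$ has law $\gamma_{\hat K_H/N}$. Put $\omega=2(n/N)^{1/4}$.
In both parts we relate the network to a tower of cost at most $3R$ in such a way that
$e_\ell=\bu(K_\ell,\hat K_\ell)$ satisfies $e_0=0$ and
\begin{equation}\label{eq:track}
  e_\ell\le C\sqrt{1+\bar s_\ell}\,e_{\ell-1}+\omega,\qquad
  \norm{f-f_\theta}\le\sqrt{2\bar s_{H+1}}\,e_H+\omega ,
\end{equation}
for numbers $\bar s_\ell\ge0$ of sum at most $3R$. As in \eqref{eq:amgm}, this gives
$\max_X|f-f_\theta|\le C^H\sqrt{n\Lambda_R}\,\omega\le\delta$.

(a) Fix a tower for $f$ and take $\bar s_\ell=s_\ell$. Given $\hat K_{\ell-1}$, transport $\zeta_\ell$
by Lemma~\ref{lem:basic}(b) to a field $\zeta'$ with $\Dv(\zeta'\Vert\hat K_{\ell-1}+1)\le s_\ell$. If
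the $N$ neurons were independent copies of $\zeta'$, then \eqref{eq:ps} would give
$\E\,\bu(\hat K_\ell,\Ker[\phi(\zeta')])^2\le\sqrt{n/N}$, so the $\ell$th inequality of
\eqref{eq:track} would hold with probability at least $\frac12$. By Lemma~\ref{lem:basic}(a), its
conditional prior probability is at least $\frac14e^{-2Ns_\ell}$. For the readout, translate
$\gamma_{\hat K_H/N}$ by the $f'$ of Lemma~\ref{lem:basic}(c). This costs at most $Ns_{H+1}$ and leaves
a noise of mean square at most $1/N$, so the same argument applies. The product of the $H+1$ bounds is
at least $4^{-H-1}e^{-2NR}\ge e^{-3NR}$.

(b) Partition $[-1,1]^{X\times X}$ into at most $M=(2N)^{n^2}$ cubes of side $1/N$. Define
$\bar s_\ell$ so that $e^{-N\bar s_\ell}$ is the conditional probability, given the earlier layers, of
the cube containing $\hat K_\ell$. Then $e^{N\bar s_\ell}$ has conditional mean at most $M$. Put
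$\bar s_{H+1}=\frac12\norm{f_\theta}^2_{\hat K_H}$, so that $2N\bar s_{H+1}$ is conditionally $\chi^2$
with at most $n$ degrees of freedom. Hence $\E\exp(\frac N2\sum\bar s_\ell)\le M^H2^n$, and
$\sum\bar s_\ell\le3R$ except with probability $M^H2^ne^{-3NR/2}\le e^{-NR}$.

Fix such a realization. Condition $\gamma_{\hat K_{\ell-1}+1}^{\otimes N}$ on the cube of
$\hat K_\ell$, and let $\hat\zeta_\ell$ have the resulting one-neuron marginal (an argument of
Csisz\'ar \cite{cs}). Superadditivity of divergence from a product measure gives
$\Dv(\hat\zeta_\ell\Vert\hat K_{\ell-1}+1)\le\bar s_\ell$. Since the cube is convex,
$\Ker[\phi(\hat\zeta_\ell)]$ is entrywise within $1/N$ of $\hat K_\ell$, and so within Bures distance
$\omega$. Now build a tower by transporting $\hat\zeta_\ell$ to $K_{\ell-1}+1$ for
$\ell=1,\dots,H$, and then $f_\theta$ to $K_H$. It has $s_\ell\le\bar s_\ell$ and satisfies
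\eqref{eq:track}.
\end{proof}

Taking $X=\cube$, $\delta$ small and $N\to\infty$ gives the following.

\begin{corollary}\label{cor:cost}
Let $R\ge1$. If some $f\in\F_R$ has $\loss(f)<\eps$, then $s_\infty(y,\eps)\le3R$. If
$s_\infty(y,\eps)<R$ and $\eps'>\eps$, then some $f\in\F_{3R}$ has $\loss(f)\le\eps'$.
\end{corollary}

\section{Compression}\label{sec:comp}

We prove Theorem~\ref{thm:prim}(a) by constructing one random function, the \emph{sketch}, which
approximates each member of $\F_R$ on most of $X$ with probability that is not too small.

\subsection{Lazy swap, subsampling and deconvolution}

The first lemma is a transport form of the lazy swap of \cite{vh}. It needs only an entropy bound.

\begin{lemma}[Lazy swap]\label{lem:swap}
Suppose $\Dv(\zeta\Vert A+B)\le s$ and $\norm B_\op\le\tau$. There are independent fields $a,\xi$ with
\[
  \Dv(a\Vert A)\le s,\qquad\xi\sim\gamma_B,\qquad\norm{\zeta-a-\xi}_2^2\le2s\tau .
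\]
If $\psi$ acts on each coordinate by an $M$-Lipschitz function and
$r=\psi(a+\xi)-\E[\psi(a+\xi)\mid a]$, then $\norm{\Ker[r]}_\op\le M^2\tau$.
\end{lemma}

\begin{proof}
Lift $\zeta$ to $(a,\xi')$, with $\zeta=a+\xi'$ and divergence at most $s$ from
$\gamma_A\otimes\gamma_B$. By the chain rule, $\Dv(a\Vert A)$ and the mean conditional divergence of
$\xi'$ are both at most $s$. Talagrand's inequality \cite{tal} states
$W_2^2(\nu,\gamma_B)\le2\norm B_\op\KL(\nu\Vert\gamma_B)$. Applied conditionally on $a$, it produces
$\xi$. For $\norm f=1$, the map $\xi\mapsto\langle f,\psi(a+\xi)\rangle$ is $M$-Lipschitz on $L^2(X)$,
so the Gaussian Poincar\'e inequality bounds its conditional variance by $M^2\tau$.
\end{proof}

The next lemma starts from the regularized spectral approximation familiar from random features
\cite{bach}. It separates the error into a lazy part $B$ and an excess $Y$.

\begin{lemma}[Subsampling]\label{lem:sample}
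Let $M\ge1$, $\tau,\vartheta\in(0,1]$ and $m\ge C_M\,d/(\tau\vartheta^2)$. There is a map from
$m$-tuples of fields to kernels with the following property. If $h_1,\dots,h_m$ are independent copies
of a field $h$ with $|h|\le M$, their image $A$ has $\tr A\le2M^2$, and with probability at least
$\frac34$ there are kernels $B,Y$ with
\[
  \Ker[h]+Y=A+B,\qquad\norm B_\op\le\tau/2,\qquad\tr Y\le\vartheta .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\tau/4$, $\eta=\vartheta/(12M^2)$, $K=\Ker[h]$ and $\hat K=\frac1m\sum h_ih_i^\top$. Let
$I$ be the identity operator and define
\[
  G=\hat K/(1-\eta),\qquad A=(G-\lambda I)_+,\qquad B=(K-A)_+,\qquad Y=(A-K)_+ .
\]
The operators $(K+\lambda I)^{-1/2}(h_ih_i^\top+\lambda I)(K+\lambda I)^{-1/2}$ are positive, have
mean $I$, and have norm at most $r=1+M^2/\lambda$. By the matrix Chernoff bound \cite{tropp}, their
average lies between $(1-\eta)I$ and $(1+\eta)I$, except with probability
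$2|X|e^{-m\eta^2/3r}\le\frac14$. In that case
\[
  K\preceq G+\lambda I,\qquad G-K\preceq4\eta(K+\lambda I).
\]
Since $G-\lambda I\preceq A\preceq G$, the first inequality gives $\norm B_\op\le2\lambda$. Since
$A-K\preceq A$, the projection $\Pi$ onto the range of $Y$ has rank at most
$\operatorname{rank}A\le2M^2/\lambda$. Thus
$\tr Y=\tr\Pi(A-K)\le4\eta(\tr K+\lambda\operatorname{rank}\Pi)\le12\eta M^2$.
\end{proof}

\begin{lemma}[Deconvolution]\label{lem:deconv}
Let $\phi$ be analytic. For every integer $J\ge1$ and $v=c/J^2\le1$, there are functions $g_1,g_2$,
bounded by $C$ together with their first two derivatives, such that
$|P_vg_1-\phi|+|P_vg_2-\phi^2|\le C2^{-J}$. The constants do not depend on $J$.
\end{lemma}

\begin{proof}
Let $\psi$ be $\phi$ or $\phi^2$. Cauchy's estimates give $\norm{\psi^{(i)}}_\infty\le C^{i+1}i!$, and
$\norm{(I-P_v)F}_\infty\le\frac v2\norm{F''}_\infty$ for every $F$. So, for small $c$, $j\le J$ and
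$i\le2$,
\[
  \norm{(I-P_v)^j\psi^{(i)}}_\infty\le(v/2)^jC^{2j+i+1}(2j+i)!\le C2^{-j}.
\]
Take $g=\sum_{j<J}(I-P_v)^j\psi$, for which $P_vg=\psi-(I-P_v)^J\psi$.
\end{proof}

\subsection{The construction}

A \emph{profile} is a list of positive integers $\rho_2,\dots,\rho_{H+1}$ with product at most
$10\cdot2^HV$. Fix a profile and a large constant $\Gamma=\Gamma(\phi)$. For $1\le\ell\le H$ set
\[
  \tau_\ell=\tau_*\prod_{k=\ell+1}^{H+1}(\Gamma\rho_k)^{-1},\qquad
  m_\ell=\big\lceil Cd/(\tau_\ell\vartheta_\ell^2)\big\rceil ,
\]
with the remaining parameters chosen as follows.
\begin{itemize}[nosep,topsep=3pt]
\item \emph{Analytic case.} Take $v,g_1,g_2$ from Lemma~\ref{lem:deconv}, and
$\vartheta_\ell=\tau_*=v/(10H\Gamma^H)$. Here $J=\lceil C(H+\log V)\rceil$ is chosen after $\Gamma$ so
that $4^{-J}\le\tau_1$.
\item \emph{Lipschitz case.} Take $v=0$, $g_1=\phi$, $g_2=\phi^2$, $\tau_*=1$ and
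$\vartheta_\ell=\tau_\ell/\Gamma$.
\end{itemize}

The sketch generates \emph{states} $(A_\ell,q_\ell)$, each a kernel and a function on $X$. Write
\[
  t_\ell=(v+q_\ell-\diag A_\ell)_+ .
\]
At layer $1$ it draws $m_1$ independent fields $a_i\sim\gamma_{R(K_0+1)}$, and sets $h_i=\phi(a_i)$ and
$q_1=m_1^{-1}\sum_i\phi(a_i)^2$. At layer $\ell\ge2$ it draws $m_\ell$ independent fields
$a_i\sim\gamma_{A_{\ell-1}+1}$, and sets
\[
  h_i=P_{t_{\ell-1}}g_1(a_i),\qquad q_\ell=m_\ell^{-1}\textstyle\sum_iP_{t_{\ell-1}}g_2(a_i).
\]
In both cases $A_\ell$ is computed from the $h_i$ by Lemma~\ref{lem:sample} with parameters
$\tau_\ell,\vartheta_\ell$. The output is $\hat f\sim\gamma_{u^2A_H/\Gamma}$.

The sketch does not refer to any tower. To analyze it, fix a tower on $X$ with $s_1\le R$ and
$1+s_\ell\le\rho_\ell$ for $2\le\ell\le H$.

\begin{definition}[Faithful states]
In the analytic case, the $\ell$th state is \emph{faithful} if there are $X_\ell\subseteq X$ with
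$|X\setminus X_\ell|\le\ell|X|/(10H)$ and kernels $\tilde K,B,Y$ on $X_\ell$ such that, on $X_\ell$,
\[
  \tilde K+Y=A_\ell+B,\qquad\tr Y\le\Gamma^\ell\tau_*,\qquad
  \max\big\{\norm B_\op,\ \bu(K_\ell,\tilde K)^2,\ \norm{q_\ell-\diag\tilde K}^2\big\}\le\tau_\ell .
\]
In the Lipschitz case $X_\ell=X$, and we require a kernel $B$ such that $\tilde K=A_\ell+B$ satisfies
\[
  \max\big\{\norm B_\op,\ \bu(K_\ell,\tilde K)^2,\ \norm{\sqrt{t_\ell}-\sqrt{\diag B}}^2\big\}
  \le\tau_\ell .
\]
\end{definition}

\begin{proposition}[One step]\label{prop:step}
The first state is faithful with probability at least $\frac14e^{-Cm_1d\log(2R/\tau_1)}$. Given a
faithful state at layer $\ell-1$, the next is faithful with probability at least
$\frac14e^{-2m_\ell\rho_\ell}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(a), it suffices to find a field $a$ with two properties. Its divergence from
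the Gaussian used by the sketch is at most $Cd\log(2R/\tau_1)$ at the first layer, or $\rho_\ell$ at
layer $\ell$. And the new state is faithful with probability at least $\frac12$ when the $a_i$ are
independent copies of $a$.

Under such sampling, Lemma~\ref{lem:sample} and Chebyshev's inequality show that with probability at
least $\frac12$ there are kernels $B_0,Y_0$ with
\begin{equation}\label{eq:good}
  \Ker[h_1]+Y_0=A_\ell+B_0,\quad\norm{B_0}_\op\le\tfrac12\tau_\ell,\quad\tr Y_0\le\vartheta_\ell,\quad
  \norm{q_\ell-\E q_\ell}\le\vartheta_\ell\sqrt{\tau_\ell}.
\end{equation}
These relations survive restriction to subsets of $X$. We show that they imply faithfulness. Below,
$O(\cdot)$ hides constants depending on $\phi$ but not on $\Gamma$ or $J$.

\emph{The first layer.} By lifting, $\zeta_1(x)=w\cdot(x/\sqrt d,1)$, where the law of $w\in\R^{d+1}$
has divergence at most $R$ from the standard Gaussian. Donsker--Varadhan gives
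$\E|w|^2\le4R+2(d+1)$. Obtain $a$ by adding independent $\mathcal N(0,\eta I)$ noise to $w$, with
$\eta=c\tau_1$. By convexity of divergence,
\[
  \Dv\big(a\Vert R(K_0+1)\big)\le\tfrac{d+1}2\log\tfrac R\eta+\tfrac1{2R}\E|w|^2
  \le Cd\log(2R/\tau_1).
\]
Also $\bu(K_1,\Ker[\phi(a)])\le\frac12\sqrt{\tau_1}$ for small $c$. In the analytic case take $X_1=X$
and $(\tilde K,B,Y)=(\Ker[\phi(a)],B_0,Y_0)$. In the Lipschitz case take $B=B_0$. Then
$\bu(\Ker[\phi(a)],A_1+B)^2\le\vartheta_1$ by \eqref{eq:ps}, and $t_1$ is within $2\vartheta_1$ of
$\diag B$ in $L^1(X)$. This suffices because $|\sqrt p-\sqrt{p'}|^2\le|p-p'|$.

For the later layers, let $A,q,t,\tau,\tilde K,B,Y$ refer to layer $\ell-1$, and put
\[
  e=\sqrt{\rho_\ell\tau}=\sqrt{\tau_\ell/\Gamma}.
\]

\emph{Later layers, analytic case.} Obtain $X_\ell$ from $X_{\ell-1}$ by deleting the points where
$Y(x,x)>v$. These form at most a fraction $\Gamma^H\tau_*/v=1/(10H)$ of $X$. We work on $X_\ell$, and
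lift the field $a$ to $X$ before sampling it. Define
\[
  w=v-\diag Y\ge0,\qquad T=w+\diag B=v+\diag(\tilde K-A).
\]
Since $T\ge0$, faithfulness gives $\norm{t-T}\le\sqrt\tau$.

Lemma~\ref{lem:basic}(b) gives $\tilde\zeta$ with $\Dv(\tilde\zeta\Vert\tilde K+1)\le\rho_\ell$ and
$\norm{\zeta_\ell-\tilde\zeta}_2\le2e$. Let $\chi\sim\gamma_Y$ be independent of $\tilde\zeta$. Then
$\Dv(\tilde\zeta+\chi\Vert A+1+B)\le\rho_\ell$. By Lemma~\ref{lem:swap} there are independent $a$ and
$\xi\sim\gamma_B$ with $\Dv(a\Vert A+1)\le\rho_\ell$ and $\norm{\tilde\zeta+\chi-a-\xi}_2\le2e$. Set
\[
  r=P_wg_1(a+\xi)-P_Tg_1(a),\qquad h=P_tg_1(a)+r,\qquad\tilde h=\E[h\mid\tilde\zeta].
\]
These fields are bounded. Moreover $\E[r\mid a]=0$, and $\norm{\Ker[r]}_\op=O(\tau)$ by
Lemma~\ref{lem:swap}. Since $|P_tg_1-P_Tg_1|\le\frac12\norm{g_1''}_\infty|t-T|$, we have
\begin{equation}\label{eq:hclose}
  \norm{h-P_wg_1(\tilde\zeta+\chi)}_2=O(e).
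\end{equation}
The noise $\chi$ may be much larger than $e$, but it creates no bias, because
$\E[P_wg_1(\tilde\zeta+\chi)\mid\tilde\zeta]=P_vg_1(\tilde\zeta)$. Taking conditional expectations in
\eqref{eq:hclose} and using $2^{-J}\le e$ gives
\begin{equation}\label{eq:tilde}
  \norm{\tilde h-\phi(\tilde\zeta)}_2=O(e).
\end{equation}

Decomposing $h$ orthogonally in two ways,
\[
  \Ker[\tilde h]+\Ker[h-\tilde h]=\Ker[h]=\Ker[P_tg_1(a)]+\Ker[r].
\]
Together with \eqref{eq:good}, this shows that
\[
  \tilde K'=\Ker[\tilde h],\qquad Y'=\Ker[h-\tilde h]+Y_0,\qquad B'=\Ker[r]+B_0
\]
satisfy $\tilde K'+Y'=A_\ell+B'$. We check the four bounds, for $\Gamma$ large.
\begin{itemize}[nosep,topsep=3pt]
\item $\norm{B'}_\op\le O(\tau)+\tau_\ell/2\le\tau_\ell$.
\item $\bu(K_\ell,\tilde K')\le\norm{\phi(\zeta_\ell)-\tilde h}_2=O(e)\le\sqrt{\tau_\ell}$ by
\eqref{eq:tilde}.
\item Conditional expectation minimizes mean square error, so by \eqref{eq:hclose} and $e^2\le\tau_*$,
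\[
  \tr Y'\le\norm{h-P_wg_1(\tilde\zeta)}_2^2+\tau_*=O(e^2+\tr Y+\tau_*)\le\Gamma^\ell\tau_* .
\]
\item Writing $\approx$ for equality up to $O(e)$ in $L^2(X)$,
\begin{align*}
  \E q_\ell=\E P_tg_2(a)&\approx\E P_Tg_2(a)=\E P_wg_2(a+\xi)\approx\E P_wg_2(\tilde\zeta+\chi)\\
  &=\E P_vg_2(\tilde\zeta)\approx\E\phi(\tilde\zeta)^2\approx\E\tilde h^2=\diag\tilde K'.
\end{align*}
So $\norm{q_\ell-\diag\tilde K'}\le O(e)+\tau_*\sqrt{\tau_\ell}\le\sqrt{\tau_\ell}$.
\end{itemize}

\emph{Later layers, Lipschitz case.} Here the excess is small enough to be treated as an ordinary
error. Let $T=\diag B$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:swap} give independent $a$ and
$\xi\sim\gamma_B$ with $\Dv(a\Vert A+1)\le\rho_\ell$ and $\norm{\zeta_\ell-a-\xi}_2\le4e$. Set
\[
  r=\phi(a+\xi)-P_T\phi(a),\qquad h=P_t\phi(a)+r,\qquad B'=\Ker[r]+B_0 .
\]
As before, $\norm{B'}_\op\le\tau_\ell$. From $|P_t\phi-P_T\phi|=O(|\sqrt t-\sqrt T|)$ we get
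$\norm{h-\phi(\zeta_\ell)}_2=O(e)$. Also $\Ker[h]+Y_0=A_\ell+B'$, so
$\bu(K_\ell,A_\ell+B')\le O(e)+\sqrt{\vartheta_\ell}\le\sqrt{\tau_\ell}$.

For the last bound let $W_t=\E[P_t(\phi^2)(a)-(P_t\phi(a))^2]$, so that $W_T=\diag\Ker[r]$. At each
point, $\sqrt{W_t}$ is the $L^2$ norm of $\phi(a+\sqrt t\,G)-P_t\phi(a)$. Hence
$|\sqrt{W_t}-\sqrt{W_T}|=O(|\sqrt t-\sqrt T|)$. By \eqref{eq:good},
$\E q_\ell-\diag A_\ell=W_t+\diag(B_0-Y_0)$, so $t_\ell$ is within $2\vartheta_\ell$ of
$W_t+\diag B_0$ in $L^1(X)$. Therefore
\[
  \norm{\sqrt{t_\ell}-\sqrt{\diag B'}}\le\sqrt{2\vartheta_\ell}+\norm{\sqrt{W_t}-\sqrt{W_T}}
  =O(e)\le\sqrt{\tau_\ell}.\qedhere
\]
\end{proof}

\subsection{The compression theorem}

\begin{proof}[Proof of Theorem~\ref{thm:prim}(a)]
Choose uniformly among all profiles and one extra option. For a profile, run its sketch; for the extra
option, output $\hat f=0$. We claim that for every $f\in\F_R$,
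\begin{equation}\label{eq:claim}
  \Pr\big(|\hat f-f|<u\text{ on at least $\tfrac34$ of }X\big)\ge e^{-\mathsf M},\qquad
  \mathsf M=C^Hd^2V^\kappa\log^7(RV).
\end{equation}
Fix a tower on $X$ for $f$. If $\norm f_{K_H}\le u/2$, then $|f|\le u/2$ and the extra option works.
Otherwise put $\rho_\ell=\lceil1+s_\ell\rceil$ for $2\le\ell\le H$, and
$\rho_{H+1}=\lceil2s_{H+1}/u^2\rceil\le10s_{H+1}/u^2$. This is a profile by \eqref{eq:amgm}.

Suppose its last state is faithful, and put $r=u\sqrt{\rho_{H+1}}\ge\norm f_{K_H}$. On $X_H$ we have
$\tilde K\preceq A_H+B$. By Lemma~\ref{lem:basic}(c), $f$ is within $r\sqrt{\tau_H}$ of a function of
$(A_H+B)$-norm at most $r$. Such a function is $f'+f''$ with $\norm{f'}_{A_H}\le r$ and
$\norm{f''}_B\le r$, and the latter gives $\norm{f''}\le r\sqrt{\tau_H}$. Thus
$\norm{f-f'}\le2u/\sqrt\Gamma$ on $X_H$. Extend $f'$ to $X$ with the same $A_H$-norm.

Translating the output law by $f'$ costs at most $\Gamma\rho_{H+1}/2$, and leaves a noise of mean
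square $O(u^2/\Gamma)$. By Lemma~\ref{lem:basic}(a), $\norm{\hat f-f}\le u/5$ on $X_H$ with
conditional probability at least $\frac14e^{-\Gamma\rho_{H+1}}$. In that case $|\hat f-f|\ge u$ on at
most a fraction $\frac1{10}+\frac1{25}<\frac14$ of $X$.

By Proposition~\ref{prop:step}, the negative logarithm of the total probability is at most
\[
  CH(H+\log V)+Cm_1d\log(2R/\tau_1)+2\sum_{\ell=2}^Hm_\ell\rho_\ell+\Gamma\rho_{H+1},
\]
where the first term covers the choice of profile and the factors $\frac14$. The quantities $1/\tau_1$
and $\rho_\ell/\tau_\ell$ are at most $C^HV/\tau_*$. In the analytic case $1/\tau_*\le C^H\log^2V$, so
$m_1$ and $m_\ell\rho_\ell$ are at most $C^HdV\log^6V$. In the Lipschitz case they are at most
$C^HdV^3$. This proves \eqref{eq:claim}.

Now let $X$ be $u$-shattered with thresholds $r(x)$. By \eqref{eq:claim}, each sign pattern agrees with
$\operatorname{sign}(\hat f(x)-r(x))$ on $\frac34$ of $X$ with probability at least $e^{-\mathsf M}$.
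By Hoeffding's inequality, a fixed $\hat f$ does this for at most a fraction $e^{-|X|/8}$ of the
patterns. Hence $|X|\le8\mathsf M$.
\end{proof}

A class of $[-M,M]$-valued functions on $m$ points that $(u/4)$-shatters no set larger than $k$ has a
sup-norm $u$-cover of logarithmic size $O\big((1+k)\log^2(2m(1+M/u))\big)$; see
\cite[Lemma~3.5]{abch} or \cite[Theorem~12.8]{ab}. With $m=2^d$, we conclude that $\F_R$ has a sup-norm
$u$-cover $\mathcal G$ with
\begin{equation}\label{eq:cover}
  \log|\mathcal G|\le C^Hd^2\,V^\kappa\big(d+\log(RV)\big)^9,\qquad V=2+\Lambda_R/u^2 .
\end{equation}

\section{Memorization by amplification}\label{sec:mem}

Gaussian smoothing is injective on bounded continuous functions, so $P_t\phi$ is nonconstant for every
$t\ge0$. By continuity in $t$ and compactness, there are $c_\phi,C_\phi>0$ such that
\begin{equation}\label{eq:osc}
  \text{for each $t\in[0,2]$ there are $z_\pm\in[-C_\phi,C_\phi]$ with }
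  P_t\phi(z_+)-P_t\phi(z_-)\ge c_\phi .
\end{equation}

\begin{lemma}[A separating first layer]\label{lem:first}
In the setting of Theorem~\ref{thm:prim}(b), there is a field $\zeta_1$ with $s_1\le1$ such that $K_1$
has constant diagonal and $\norm U^2_{K_1}\le Cd^5n$ for every $U\colon X\to[-1,1]$ depending only on
$x_S$.
\end{lemma}

\begin{proof}
Let $k=|S|$ and $j_0=\lceil(d+1)\log(4d+4)\rceil$, and let $M$ be a large constant multiple of $j_0$.
Consider a neuron whose bias and coefficients of $x_i$, $i\in S$, are independent
$\mathcal N(0,M^2/(k+1))$, and whose other coefficients follow the prior. Its divergence is at most
$dM^2$. Let $\zeta_1$ be such a neuron with probability $p=1/(dM^2)$, and a prior neuron otherwise.
Then $s_1\le1$, and the law of $\zeta_1(x)$ does not depend on $x$.

Put $\psi=P_{1-k/d}\phi$. Averaging over the coefficients outside $S$ gives
$K_1\succeq p\,\Ker[\psi(MZ)]$, where $Z$ is a Gaussian field with covariance
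$r(x,x')=(x_S\cdot x'_S+1)/(k+1)$. If $c_j$ are the orthonormal Hermite coefficients of
$\psi(M\,\cdot)$, then $\Ker[\psi(MZ)]=\sum_jc_j^2\,r^j$, with entrywise powers.

View $r^j$ as a matrix on $\{\pm1\}^S$. No two of the vectors $(x_S,1)$ are equal or antipodal. So for
$j\ge j_0$ each off-diagonal absolute row sum is at most
\[
  \sum_{i\ge1}\binom{k+1}{i}e^{-2ij/(k+1)}\le e^{1/4}-1<\tfrac12 .
\]
Hence the matrix $\Ker[\psi(MZ)]$ on $\{\pm1\}^S$ has least eigenvalue at least
$\frac12\sum_{j\ge j_0}c_j^2$.

Let $F$ be the part of $\psi(M\,\cdot)$ of Hermite degree below $j_0$. Since $\E F'(G)^2\le j_0$, the
oscillation of $F$ on $\{|z|\le(C_\phi+1)/M\}$ is at most $C\sqrt{j_0/M}\le c_\phi/4$. By
\eqref{eq:osc} and the Lipschitz bound, $\psi(z_++z)-\psi(z_-+z)\ge\frac34c_\phi$ for $|z|\le c$. For
each such $z$, the function $|\psi(M\,\cdot)-F|$ is therefore at least $c_\phi/4$ at one of the two
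points $(z_\pm+z)/M$. Integrating gives $\sum_{j\ge j_0}c_j^2\ge c/M$. Thus
$\norm U_{K_1}^2\le CnM/p=CdM^3n\le Cd^5n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prim}(b)]
Put $\rho=(d^5n)^{1/H}$ and $p_\ell=\rho^{\ell-1-H}$ for $1\le\ell\le H$. Layer $\ell\ge2$ will carry a
signal on a fraction $p_\ell$ of its neurons. The prior noise of the other neurons distorts the signal,
so we first compute the distortion and then invert it.

\emph{The distortion.} We define continuous functions $U_\ell\colon[-1,1]\to\R$ and
$T_\ell\colon[-1,1]\to[1,2]$ with $U_\ell(\pm1)=\pm1$ and $T_\ell(1)=T_\ell(-1)$. Start with
$U_1(z)=z$ and the constant $T_1=1+K_1(x,x)$. Given $U=U_{\ell-1}$ and $T=T_{\ell-1}$, apply
\eqref{eq:osc} at $t=T(1)$. Write $z_\pm=b_\ell\pm w_\ell$, and let $\delta_\ell\ge c_\phi$ be the
difference obtained. Define
\begin{align*}
  U_\ell&=\delta_\ell^{-1}\big[P_T\phi(b_\ell+w_\ell U)-P_T\phi(b_\ell-w_\ell U)\big],\\
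  T_\ell&=1+(1-p_\ell)\,P_T(\phi^2)(0)+\tfrac12p_\ell\textstyle\sum_\pm P_T(\phi^2)(b_\ell\pm w_\ell U).
\end{align*}
The stated properties are preserved. By the intermediate value theorem, there is
$z\colon X\to[-1,1]$, depending only on $x_S$, with $U_H(z(x))=y(x)$.

\emph{The tower.} Take $\zeta_1$ from Lemma~\ref{lem:first}. For $\ell\ge2$, let
$\xi\sim\gamma_{K_{\ell-1}+1}$. Independently, let $\sigma$ be $+1$ or $-1$ with probability $p_\ell/2$
each, and $0$ otherwise. Set
\[
  \zeta_\ell=\xi+|\sigma|b_\ell+\sigma w_\ell\,(U_{\ell-1}\circ z).
\]
By induction, $1+\diag K_\ell=T_\ell\circ z$ and
$U_\ell\circ z=\E\big[\frac{2\sigma}{p_\ell\delta_\ell}\phi(\zeta_\ell)\big]$. Hence
$\norm{U_\ell\circ z}^2_{K_\ell}\le C/p_\ell$, which also holds for $\ell=1$ by
Lemma~\ref{lem:first}. Convexity of divergence now gives
\[
  s_\ell\le\tfrac12p_\ell\big(b_\ell^2+w_\ell^2\norm{U_{\ell-1}\circ z}^2_{K_{\ell-1}}\big)
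  \le Cp_\ell/p_{\ell-1}=C\rho .
\]
The output $y=U_H\circ z$ costs at most $C/p_H=C\rho$. The total cost is at most $CH\rho$.
\end{proof}

With Corollary~\ref{cor:cost}, every target depending on $k$ coordinates satisfies
\begin{equation}\label{eq:junta}
  s_\infty(y,\eps)\le CH(d^52^k)^{1/H},\qquad\Lambda(y,\eps)\le C^Hd^52^k\qquad(\eps>0).
\end{equation}
In particular $\log\Lambda(y,\eps)\le C(H+d)$ for every target.

\section{Learnability}\label{sec:learn}

Throughout this section $\iota$ is a sufficiently small absolute multiple of $\Delta$, and
$\delta=\iota\sqrt\eps$. The notation $O(\cdot)$ hides absolute constants. Changing a function by at
most $\delta$ on a sample changes its empirical loss from $l$ to at most $(1+\iota)l+2\iota\eps$.

\subsection{Low compounded entropy implies learnability}

Call a sample $D$ \emph{$R$-typical} if, for every $f\in\F_R$,
\[
  \loss(f)\le(1+\iota)\eloss_D(f)+\iota\eps\qquad\text{and}\qquad
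  \eloss_D(f)\le(1+\iota)\loss(f)+\iota\eps .
\]
Functions in $\F_R$ can be as large as $\sqrt{2R}$. To avoid losing a power of $R$, we treat each size
of error at its own scale, in the spirit of the optimistic rates of \cite{sst}.

\begin{lemma}[Uniform convergence]\label{lem:uc}
Let $R\ge1$ and $\mathsf L=d+\log(\Lambda_R/\eps)$. A sample of size at least
$n_0(R)=\lceil C^H\mathsf L^{12}(\Lambda_R/\eps)^\kappa\rceil$ is $R$-typical except with probability
$(\iota\eps/R)^4$.
\end{lemma}

\begin{proof}
Let $\eta=\iota/20$, and consider the scales $u_j=\sqrt{\eta\eps}\,(1+\eta)^j\le3\sqrt R$, $j\ge0$.
There are at most $C\mathsf L$ of them, and $|f-y|\le3\sqrt R$ on $\F_R$. Let $\mathcal G_j$ be the
cover \eqref{eq:cover} of radius $\eta u_j$. If $g\in\mathcal G_j$ approximates $f$, then
\[
  \{|f-y|>u_j\}\subseteq\{|g-y|>(1-\eta)u_j\}\subseteq\{|f-y|>(1-2\eta)u_j\}.
\]
Let $\nu,\nu'$ be $\mu$ and the empirical measure, in either order. By Bernstein's inequality and a
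union bound, with the required probability all the middle sets $\mathcal E$ satisfy
$\nu(\mathcal E)\le(1+\eta)\nu'(\mathcal E)+Cz_j/n$, where $z_j=\log|\mathcal G_j|+\mathsf L$. So, for
$u\in[u_j,(1+\eta)u_j]$,
\[
  \nu(|f-y|>u)\le(1+\eta)\,\nu'\big(|f-y|>(1-3\eta)u\big)+Cz_j/n .
\]
Integrating against $2u\,du$ gives
\[
  \E_\nu(f-y)^2\le\eta\eps+\frac{1+\eta}{(1-3\eta)^2}\,\E_{\nu'}(f-y)^2+\frac Cn\sum_ju_j^2z_j .
\]
By \eqref{eq:cover} and $\eta\eps\le u_j^2\le9\Lambda_R$, each term $u_j^2z_j$ is at most
$C^H\mathsf L^{11}\eps(\Lambda_R/\eps)^\kappa$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
It suffices to treat finite admissible $N$. Put
\[
  s=1+s_\infty(y,\eps),\qquad\beta=s/(\iota\eps),\qquad R=2\beta\eps .
\]
Then $\Lambda_{6R}\le C^H\Lambda(y,\eps)$. By \eqref{eq:junta}, the hypothesis gives $n\ge n_0(6R)$.
Admissibility allows us to apply Proposition~\ref{prop:finite} on $2n$ points, at accuracy $\delta$,
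with any budget up to $2R$. Let $D'$ be an independent copy of $D$, so that
$\risk=\E_{D,D'}\E_{Q_D}\eloss_{D'}(f_\theta)$. Assume first that both samples are $6R$-typical.

\emph{Step 1: the training error.} Corollary~\ref{cor:cost} gives $f_\star\in\F_{3s}$ with
$\loss(f_\star)\le(1+\iota)\eps$. By typicality and Proposition~\ref{prop:finite}(a),
\[
  -\tfrac1N\log Z_D\le9s+\beta(1+O(\iota))\eps=\beta\eps(1+O(\iota))\le R .
\]
Hence $Q_D\le e^{NR}\pi_N$. Since $\KL(Q_D\Vert\pi_N)\ge0$, we also get
$\E_{Q_D}\eloss_D(f_\theta)\le-(N\beta)^{-1}\log Z_D\le(1+O(\iota))\eps$.

\emph{Step 2: the test error.} Apply Proposition~\ref{prop:finite}(b) on $D\cup D'$ with budget $2R$.
Outside $Q_D$-probability $e^{-NR}$, the network is within $\delta$ of one $f\in\F_{6R}$ on both
samples. Comparing $\eloss_{D'}(f)$ with $\loss(f)$, and $\loss(f)$ with $\eloss_D(f)$, yields
\[
  \eloss_{D'}(f_\theta)\le(1+O(\iota))\,\eloss_D(f_\theta)+O(\iota)\eps .
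\]
These outcomes contribute at most $(1+O(\iota))\eps$ to the risk.

\emph{Step 3: the exceptional outcomes.} All other triples $(D,D',\theta)$ have total probability at
most $(\iota\eps/R)^4$. For every $D$, Proposition~\ref{prop:finite}(a) applied to $f=0$ gives
\begin{equation}\label{eq:crude}
  Q_D\le e^{N(3+4\beta)}\pi_N .
\end{equation}
We have $\sup_xf_\theta(x)^2\le|\alpha|^2/N$ and $\pi_N(|\alpha|^2>Nz)\le e^{N(1-z/4)}$. So
$\E_{Q_D}\eloss_{D'}(f_\theta)^2=O(\beta^2)$. By Cauchy--Schwarz, the exceptional outcomes contribute
$O(\beta)(\iota\eps/R)^2=O(\iota)\eps$. The risk is therefore at most $(1+\Delta)\eps$.
\end{proof}

\subsection{The converse: learnability implies low compounded entropy}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
We may assume that $\risk(N,n,\beta)\le(1+\iota)\eps$ for a finite admissible $N$. Let
$R=CH(d^5n)^{1/H}\ge1$, so that $\Lambda_R\le C^Hd^5n$. By Theorem~\ref{thm:prim}(b), $\F_R$
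interpolates every sample $D$. Proposition~\ref{prop:finite}(a) at accuracy $(1+\beta)^{-1/2}$ gives
$Z_D\ge e^{-4NR}$, whatever the temperature. Hence $\E_DQ_D\le e^{4NR}\pi_N$, and Markov's inequality
gives
\[
  \pi_N\big(\loss(f_\theta)\le(1+3\iota)\eps\big)\ge\iota\,e^{-4NR}.
\]

It remains to pass from this single width to $s_\infty$. Draw a fresh sample $D'$ of size $n_0(15R)$.
This size is at most a fixed power of $C^Hdn/\eps$, so Proposition~\ref{prop:finite} applies on $D'$.
For each $\theta$ in the displayed event, Markov's inequality and Lemma~\ref{lem:uc} show that with
probability at least $\iota$ the sample is $15R$-typical and
$\eloss_{D'}(f_\theta)\le(1+6\iota)\eps$. By Fubini, some $15R$-typical $D'$ has
\[
  \pi_N\big(\eloss_{D'}(f_\theta)\le(1+6\iota)\eps\big)\ge\iota^2e^{-4NR}>e^{-5NR}.
\]
By Proposition~\ref{prop:finite}(b), one of these networks is within $\delta$ on $D'$ of some
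$f\in\F_{15R}$. Typicality gives $\loss(f)\le(1+O(\iota))\eps<(1+\Delta)\eps$. By
Corollary~\ref{cor:cost},
\[
  \Lambda\big(y,(1+\Delta)\eps\big)\le\Lambda_{45R}\le C^Hd^5n .\qedhere
\]
\end{proof}

\subsection{Assembly of the equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Since $C^H$ is polynomial in $d$, condition (iii) says exactly that $\Lambda(y_d,\eps_d)$ is
polynomially bounded for some $\eps_d\to0$. By monotonicity we may take $\eps_d\ge1/d$. Then
Theorem~\ref{thm:law}(a) gives (iii)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(i) is
immediate, and Theorem~\ref{thm:law}(b) gives (i)$\Rightarrow$(iii).

For the last assertion, assume (ii), and take a polynomial $N\ge N_0$ large enough for
\eqref{eq:crude}. By that bound and Gaussian tails, a draw from $\E_DQ_D$ has polynomially bounded
weights with probability at least $\frac34$. By Markov's inequality, it has loss $o(1)$ with
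probability at least $\frac34$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:junta}]
The upper bound is \eqref{eq:junta}. Let $\Lambda^*$ denote the claimed lower bound, which we may assume
is at least $1$. By Corollary~\ref{cor:cost}, there is one $R$ with $\Lambda_R\le6^H\Lambda^*$ such
that every $y$ with $\Lambda(y,1/100)\le\Lambda^*$ has $\loss(f)\le1/50$ for some $f\in\F_R$. If the
constant in $\Lambda^*$ is large, \eqref{eq:cover} gives a sup-norm $\frac12$-cover of $\F_R$ of size
at most $e^{2^k/16}$. Each such $y$ agrees with the sign of some member of the cover on at least
$\frac34$ of the cube. By Hoeffding's inequality, a fixed member does this for at most a fraction
$e^{-2^k/8}$ of the targets. A union bound and monotonicity in $\eps$ finish the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Why the exponent is $H$.}
There are $H+1$ weight matrices. Each one after the first can turn entropy $\rho$ into a gain of order
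$\rho$. The first is different: its neurons have only $d+1$ parameters, so extra entropy there raises
the description length only logarithmically.

\paragraph{Reduced entropy across depths.}
By Corollary~\ref{cor:junta} with $k=d$, for analytic $\phi$ and $\eps\le1/100$ the largest value of
$H+s_\infty(y,\eps)$ is $H2^{d/H}$, up to a factor $Cd^{O(1/H)}$. Depth thus lowers the reduced entropy
even of random targets, without making them easier to learn. When comparing depths, the compounded
entropy is the quantity that measures difficulty.

\paragraph{What remains open.}
We do not know whether $\kappa=1$ is valid for all Lipschitz activations, and we have not optimized the
powers of $d$. At unbounded depth we have shown that learnable targets have polynomial-size networks,
but not the converse. By Theorem~\ref{thm:depth}, for $H=O(\log d)$ the converse holds precisely if
all targets of such networks have reduced entropy at most $H\,d^{O(1/H)}$.

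\begin{thebibliography}{99}
\bibitem{abch} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions,
uniform convergence, and learnability. \emph{J.~ACM} 44 (1997).
\bibitem{abh} L.~Andreis, F.~Bassetti and C.~Hirsch. LDP for the covariance process in fully connected
Gaussian neural networks. \emph{Electron.\ J.\ Probab.}
\bibitem{ab} M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.
\bibitem{bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature
expansions. \emph{J.~Mach.\ Learn.\ Res.} 18 (2017).
\bibitem{bjl} R.~Bhatia, T.~Jain and Y.~Lim. On the Bures--Wasserstein distance between positive
definite matrices. \emph{Expo.\ Math.} 37 (2019).
\bibitem{cs} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Ann.\ Probab.} 12 (1984).
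\bibitem{dg} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate
description length. \emph{NeurIPS}, 2019.
\bibitem{grs} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural
networks. \emph{COLT}, 2018.
\bibitem{mpt} C.~Macci, B.~Pacchiarotti and G.~L.~Torrisi. Large and moderate deviations for Gaussian
neural networks. arXiv preprint, 2024.
\bibitem{ptz} K.~Papagiannouli, D.~Trevisan and G.~P.~Zitto. Beyond NNGP: large deviations and feature
learning in Bayesian neural networks. arXiv:2602.22925, 2026.
\bibitem{ps} R.~T.~Powers and E.~St\o rmer. Free states of the canonical anticommutation relations.
\emph{Comm.\ Math.\ Phys.} 16 (1970).
\bibitem{rdr} N.~Rubin, O.~Davidovich and Z.~Ringel. Mitigating the curse of detail: scaling arguments
for feature learning and sample complexity. arXiv:2512.04165, 2025.
\bibitem{shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and
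operator norm constraints. arXiv:2612.08890, 2026.
\bibitem{sst} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates.
\emph{NeurIPS}, 2010.
\bibitem{tal} M.~Talagrand. Transportation cost for Gaussian and other product measures.
\emph{Geom.\ Funct.\ Anal.} 6 (1996).
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found.\ Comput.\ Math.} 12 (2012).
\bibitem{vh} D.~Vaintrob and K.~H\"anni. Width-robust learnability in mean-field Bayesian neural
networks. arXiv:2607.05735, 2026.
\bibitem{dkm} A.~X.~Yang, M.~Robeyns, E.~Milsom, B.~Anson, N.~Schoots and L.~Aitchison. A theory of
representation learning gives a deep generalisation of kernel methods. \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
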